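\documentclass{amsart}
\usepackage{amssymb,mathrsfs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\tria}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ss}{\mathscr S}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}
\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}
\newcommand{\bM}{\bm M}
\newcommand{\bR}{\bm R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nw}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Operator preconditioning: correcting mass lumping]{Operator preconditioning: how far can mass lumping be corrected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

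\begin{document}

\begin{abstract}
Elliptic operators of orders $\pm2s$, $0<s\le1$, discretized with the same continuous finite elements, precondition each other uniformly on all shape regular meshes when they are coupled through the lumped mass matrix $\bD$. We ask which better approximations of the inverse mass matrix $\bM^{-1}$ retain this property. For linear elements in dimension $d\ge2$, and $f$ meromorphic on $\mathbb C$ and positive on $[\frac1{d+2},1]$, the matrix $f(\bD^{-1}\bM)\bD^{-1}$ does so if and only if $f$ has neither zeros nor poles. In particular, every non-constant polynomial fails on some shape regular family. Richardson iteration is uniform under an explicit grading condition. For every polynomial degree, we construct sparse approximations that converge geometrically to $\bM^{-1}$, each of which needs no grading condition.
\end{abstract}

\maketitle

\section{Introduction}
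This paper is concerned with the matrix that couples two operators of opposite order in operator preconditioning \cite{Hip06,SW98}.

For a $d$-dimensional domain $\Omega$ and $s\in(0,1]$, let $\Ss_\tria$ be the space of continuous piecewise polynomials of degree $\ell$ on a shape regular, possibly locally refined partition $\tria$. Let $\bA$ and $\bB$ be the stiffness matrices on $\Ss_\tria$ of elliptic operators of orders $-2s$ and $2s$. One looks for a cheap matrix $\bR$ for which the condition number of
\[
 \bR\bB\bR^\top\bA
\]
is bounded uniformly in $\tria$. We call a choice of $\bR$ \emph{unconditional} if it achieves this on every uniformly shape regular family of partitions, however graded.

The classical choice is the inverse of the mass matrix $\bM$. It is dense, and it requires $H^s$-stability of the $L_2$-orthogonal projector. Such stability is known under grading conditions \cite{CT87,BY14,DST21}, which have been verified for bisection meshes with $d\le6$ \cite{GHS16,DST23}. A one-dimensional counterexample for $s=1$ is given in \cite{BY14}. Stevenson and van Veneti\"e \cite{SvV21} proved that the inverse of the lumped mass matrix $\bD$ is unconditional. The price is a larger constant: in their experiments the condition numbers are about $16$ for linears and $85$ for cubics, against about $2$ with $\bM^{-1}$. They recovered most of this loss with the result $\bR^{(k)}$ of $k$ Richardson steps for $\bM$, preconditioned by $\bD$. They suspected, without proof, that $\bR^{(k)}$ gives a uniform preconditioner because it treats constants correctly.

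Richardson and Chebyshev iterations, truncated Neumann series, and inverses of blends $\theta\bM+(1-\theta)\bD$ all have the form $\bR=f(\bD^{-1}\bM)\bD^{-1}$. We ask for which $f$ this choice is unconditional, and whether mass lumping can be improved at all without giving up sparsity or robustness. Our results are as follows.

\begin{enumerate}
\item Let $d\ge2$, $\ell=1$, and let $f$ be meromorphic on $\mathbb C$ and positive on the spectral interval of $\bD^{-1}\bM$. Then $\bR$ is unconditional \emph{if and only if $f$ has no zero and no pole in $\mathbb C$}. So among rational functions, only mass lumping survives. For $\ell>1$, the condition remains sufficient, and it is necessary outside a finite set of points (Theorem~\ref{thm:class}).
\item For $d\ge2$ and $\ell=1$, and for cubic Lagrange elements with $d=2$, there is one shape regular family on which $\bR^{(k)}$ fails for every $k\ge2$. The condition numbers grow almost like $h_{\min}^{-2s}$ (Corollary~\ref{cor:fail}). Under an explicit grading condition, on the other hand, they are bounded uniformly in $\tria$ and $k$ (Theorem~\ref{thm:rich}). This covers bisection meshes for linears with $d\le6$ and for these cubics.
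\item Sparsity and accuracy are not the obstruction. For all $d$ and $\ell$, a product of three non-commuting factors approximates $\bM^{-1}$ with the same order of accuracy as $\bR^{(k)}$, at about twice the cost, and is unconditional for each $k$ (Theorem~\ref{thm:three}).
\end{enumerate}

The lumped masses have to be positive, which for general $\ell$ we ensure by allowing the Bernstein basis. The shape regularity constants of our counterexamples are large, and they depend on $s$ and on the position of the zero or pole. For polynomial $f$, the operators involved are local and uniformly bounded on every shape regular family. What degenerates is the smallest eigenvalue of the preconditioned system.

\subsection{Notation}
We write $x\lesssim y$ if $x\le cy$ with $c$ independent of the partition within the family at hand, and $x\eqsim y$ if $x\lesssim y\lesssim x$. Unless stated otherwise, $c$ may depend on all fixed data, including the shape regularity of the family. The spectral condition number is denoted by $\kappa_S$. Operator norms are denoted like the norms that induce them. Spaces are complexified where needed, and the dependence of matrices on $\tria$ is suppressed.

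\section{The setting in the domain case}
Let $\Omega\subset\R^d$ be a Lipschitz polytope, $s\in(0,1]$, and
\[
 H^s(\Omega):=[L_2(\Omega),H^1(\Omega)]_{s,2},\qquad H^{-s}(\Omega):=H^s(\Omega)',
\]
with the usual meaning for $s=1$. We write $\|\cdot\|_r$ for the norm of $H^r(\Omega)$. A family of partitions of $\Omega$ into closed $d$-simplices is \emph{admissible} if it is conforming and uniformly shape regular. For $d=1$ we require that neighbours have uniformly comparable sizes. Set $h_T:=|T|^{1/d}$ and $h_{\min}:=\min_{T\in\tria}h_T$.

Fix $\ell\ge1$. Let $N_\tria$ be the set of equidistant Lagrange nodes of $\Ss_\tria$, and $N_T:=N_\tria\cap T$. As basis $\{\phi_\nu:\nu\in N_\tria\}$ we take either the nodal basis, \emph{provided that its reference functions have positive integrals}, or the Bernstein basis, for which this always holds. The proviso is met for $\ell=1$ and for $(d,\ell)=(2,3)$, and in these cases our examples refer to the nodal basis. Both bases sum to the constant function $\bm 1$, both respect the affine symmetries of a simplex, and in both the coefficient at a vertex is the function value there. We identify $u=\sum_\nu u_\nu\phi_\nu$ with its coefficient vector, so that matrices act on $\Ss_\tria$.

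With $m_\nu:=\int_\Omega\phi_\nu$, the matrices $\bM=(\langle\phi_\mu,\phi_\nu\rangle_{L_2(\Omega)})$ and $\bD=\diag(m_\nu)$ are assembled from element matrices $|T|\hat\bM$ and $|T|\hat\bD$. Let $\lambda_\pm$ be the extreme eigenvalues of $\hat\bD^{-1}\hat\bM$, and $\Lambda:=[\lambda_-,\lambda_+]\ni1$. For $\ell=1$ one has $\Lambda=[\frac1{d+2},1]$.

We also use \emph{partially lumped} mass matrices. For $\cL\subseteq\tria$, let $\bM_\cL$ be assembled from $|T|\hat\bD$ for $T\in\cL$, and from $|T|\hat\bM$ for $T\notin\cL$. Set
\[
 \bC_\cL:=\bD^{-1}\bM_\cL,\qquad \bC:=\bD^{-1}\bM,\qquad
 \nw{u}_r^2:=\sum_{\nu\in N_\tria}m_\nu h_\nu^{-2r}|u_\nu|^2,
\]
where $h_\nu:=m_\nu^{1/d}\eqsim h_T$ for $\nu\in N_T$. Then $\bC_\cL\bm1=\bm1$, and $\bC_\cL$ is self-adjoint w.r.t.\ $\nw{\cdot}_0$ with spectrum in $\Lambda$, cf.\ \cite{Wat87}. In particular, on any partition,
\begin{equation}\label{eq:coer}
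 |v^*(\bM-z\bD)v|\ge\dist(z,\Lambda)\,\nw{v}_0^2\qquad(z\in\mathbb C).
\end{equation}

\subsection{Operator preconditioning}
Let $\bA$ and $\bB$ be real symmetric matrices with $u^*\bA u\eqsim\|u\|_{-s}^2$ and $u^*\bB u\eqsim\|u\|_s^2$ on $\Ss_\tria$. For an invertible real matrix $\bR$, put
\[
 \kappa(\bR):=\kappa_S(\bR\bB\bR^\top\bA)=\kappa_S(\bR^\top\bA\bR\bB).
\]
Thus $\bR$ is unconditional if $\kappa(\bR)\lesssim1$ on every admissible family.

For the nodal basis, \eqref{eq:svv} below is the main result of \cite{SvV21}. We include a proof with the bubble functions used there, in order to cover both bases.

\begin{lemma}\label{lem:basic}
On an admissible family, uniformly in $\cL\subseteq\tria$ and $v\in\Ss_\tria$,
\begin{gather}
 \|v\|_s\lesssim\nw{v}_s,\qquad \nw{(\Id-\bC_\cL)v}_s\lesssim\|v\|_s,\label{eq:basic}\\
 \sup_{0\ne u\in\Ss_\tria}\frac{|u^*\bD v|}{\|u\|_{-s}}\eqsim\|v\|_s.\label{eq:svv}
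\end{gather}
Consequently $\|\bC_\cL\|_s\lesssim1$, and
\begin{equation}\label{eq:kappa}
 \kappa(\bR)\eqsim\|\bF\|_s^2\,\|\bF^{-1}\|_s^2,\qquad\text{where }\bF:=\bR^\top\bD.
\end{equation}
\end{lemma}

\begin{proof}
For each $\nu$ choose $T\ni\nu$. By transfer from a reference simplex, there is $\theta_\nu\in H^1_0(T)$ with $\langle\theta_\nu,\phi_\mu\rangle_{L_2(\Omega)}=\delta_{\nu\mu}$ and $\|\theta_\nu\|_r\lesssim m_\nu^{-1/2}h_\nu^{-r}$ for $r\in\{0,1\}$. Define
\[
 \Pi g:=\sum_\nu\langle g,\theta_\nu\rangle_{L_2(\Omega)}\phi_\nu,\quad
 Pg:=\sum_\nu\frac{\langle g,\phi_\nu\rangle_{L_2(\Omega)}}{m_\nu}\phi_\nu,\quad
 \Theta v:=\sum_\nu v_\nu m_\nu\theta_\nu.
\]
The operators $\Pi$, $P$ and $\bC_\cL\Pi$ are local and locally $L_2$-bounded, and they reproduce constants. So the inverse inequality and the Poincar\'e inequality on element patches give, for $r\in\{0,1\}$,
\[
 \|v\|_r+\|\Theta v\|_r\lesssim\nw{v}_r,\qquad
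 \nw{(\Id-\bC_\cL)\Pi g}_r+\|Pg\|_r\lesssim\|g\|_r.
\]
By interpolation these bounds hold for $r=s$. Since $\Pi v=v$, we obtain \eqref{eq:basic}, and with it $\|\bC_\cL\|_s\lesssim1$.

By the Hahn--Banach theorem, the supremum in \eqref{eq:svv} equals $\min\{\|g\|_s:Pg=v\}$. Boundedness of $P$ gives the lower bound, and $g=v+\Theta(\Id-\bC)v$ gives the upper bound.

Finally, the extreme eigenvalues of $\bR\bB\bR^\top\bA$ are the extreme values of the quotient $w^*\bR\bB\bR^\top w/w^*\bA^{-1}w$. For $w=\bD v$, this quotient is $\eqsim\|\bF v\|_s^2/\|v\|_s^2$ by \eqref{eq:svv}.
\end{proof}

\subsection{Richardson iteration}
Put
\[
 \omega:=\frac2{\lambda_++\lambda_-},\qquad
 \varrho:=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-},\qquad
 f_k(z):=\frac{1-(1-\omega z)^k}{z}.
\]
The result of $k$ damped Richardson steps for $\bM_\cL$, preconditioned by $\bD$ and started at zero, is
\[
 \bR_\cL^{(k)}:=f_k(\bC_\cL)\bD^{-1}.
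\]
The matrix proposed in \cite{SvV21} is $\bR^{(k)}:=\bR^{(k)}_\emptyset$. By the spectral theorem,
\begin{equation}\label{eq:L2conv}
 \nw{f_k(\bC_\cL)-\bC_\cL^{-1}}_0\le\varrho^k/\lambda_-.
\end{equation}

\section{Which functions of $\bD^{-1}\bM$ are unconditional?}\label{sec:neg}
We will show that $\bC$ can have approximate eigenvectors w.r.t.\ $\|\cdot\|_s$ at points far away from $\Lambda$. The partitions that produce them are built so that, from one generation of simplices to the next, a discrete solution loses at most a fixed factor in $L_2$, whereas the mesh size decreases as fast as we please.

\subsection{An exceptional set}
Fix a vertex $a$ of the reference simplex. For $z\notin\Lambda$, by \eqref{eq:coer} there is a unique vector $\hat U=\hat U(z)$ with
\begin{equation}\label{eq:U}
 \hat U_a=1,\qquad\big((\hat\bM-z\hat\bD)\hat U\big)_\nu=0\quad(\nu\ne a).
\end{equation}
By uniqueness, $\hat U$ is invariant under the permutations of the other vertices. Let $\beta(z)$ be its common value at those vertices, and
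\[
 \cE:=\{z\in\mathbb C\setminus\Lambda:\beta(z)=0\}.
\]

\begin{lemma}\label{lem:E}
The set $\cE$ is finite and does not contain $0$. For $\ell=1$ it is empty.
\end{lemma}

\begin{proof}
Since $\beta$ is rational, for the first claim it suffices to show $\beta(0)\ne0$. Let $t$ be the affine function that vanishes at $a$ and equals $1$ on the opposite facet. Let $\pi$ be the orthogonal polynomial of degree $\ell$ on $(0,1)$ for the weight $t^d$. If $v$ is a polynomial of degree $\le\ell$ with $v(a)=0$, then its integral over a level set of $t$ is $t^d$ times a polynomial in $t$ of degree $<\ell$. So $v$ is orthogonal to $\pi(t)$, which shows that $\hat U(0)=\pi(t)/\pi(0)$. As all zeros of $\pi$ lie in $(0,1)$, we get $\beta(0)=\pi(1)/\pi(0)\ne0$.

For $\ell=1$, \eqref{eq:U} reads $1+(d+1)\beta=(d+2)z\beta$, which excludes $\beta=0$.
\end{proof}

\subsection{Constructing the partitions}\label{sec:mesh}
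Let $d\ge2$. We use the \emph{placing} construction, see \cite[Sect.~4.3]{DRS10}. Given a convex $d$-polytope $Q$ in the interior of a simplex $K$, add the vertices of $K$ one at a time. At each step, join the new vertex to those boundary faces of the current complex that are visible from it. The result is a face-to-face subdivision of $K$ into $Q$ and joins $G*V$, where $G$ is a face of $Q$ and $V$ is a set of vertices of $K$. Any triangulation of $Q$ induces one of each $G$, and so one of each $G*V$. This yields a conforming triangulation of $K$ with the following property:
\begin{equation}\label{eq:facet}
 \parbox{0.85\textwidth}{each facet of $K$ is undivided, and belongs to a simplex that does not depend on the triangulation of $Q$.}
\end{equation}
Indeed, that simplex is the join of the facet with a vertex of $Q$.

Let $\hat K:=\{x\in\R^d:1\ge x_1\ge\dots\ge x_d\ge0\}$. A \emph{cell} with \emph{root} $a$ is a simplex $a+\diag(b_1,\dots,b_d)\hat K$ with all $b_i>0$. Fix an axis-parallel cube $Q$ of side $\delta$ in the interior of $\hat K$, and apply the placing construction, starting with the vertex $0$.

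For integers $n\ge p\ge2$ and a direction $i\in\{1,\dots,d\}$, we define \emph{pattern $i$} as follows. Cut $Q$ into $3n$ equal parts in direction $i$, and into $2p$ equal parts in each of the other directions. Give each box its Kuhn triangulation into $d!$ simplices, and extend this triangulation to $\hat K$ as above. Let $\xi$ be the grid coordinates on $Q$, so that $\xi_i\in[0,3n]$ and $\xi_l\in[0,2p]$ for $l\ne i$. Choose $j\ne i$, and put
\[
 \Sigma:=\{\xi_j=0\},\qquad
 L:=\{n\le\xi_i\le2n-1,\ \xi_j=0,\ \xi_l=p\ (l\ne i,j)\}\subset\Sigma.
\]
The facet $\Sigma$ of $Q$ is visible from $0$. So the pyramid $W:=\Sigma*\{0\}$ is a union of simplices of the pattern, all having the vertex $0$. Each of the $n$ grid points $\xi\in L$ is the root of a cell of the pattern, given in grid coordinates by $\xi+\hat K$. These $n$ cells are the \emph{children} of $\hat K$.

We transfer the pattern, with the names $Q$, $\Sigma$, $L$ and $W$, to any cell $K$ by its defining affine map. With
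\[
 \sigma:=\frac{\delta^d}{3(2p)^{d-1}},\qquad\vartheta:=\frac\sigma n,
\]
the simplices of the pattern in $Q$ have volume $\vartheta|K|$. Those in $W$ have volume $p\vartheta|K|$, up to factors depending only on $d$.

Now put a small cell $K_0$ in the interior of a simplex of some conforming partition of $\Omega$. The placing construction gives a conforming partition $\tria_0\ni K_0$. Call $K_0$ the cell of generation $0$. For $k=0,\dots,dJ-1$, subdivide all cells of generation $k$ by pattern $1+(k\bmod d)$, and let their children form generation $k+1$. No other simplices are subdivided. Denote the result by $\tria_J$.

By \eqref{eq:facet}, $\tria_J$ is conforming. The cells of generation $k+d$ are translates of those of generation $k$, dilated by $\vartheta$. So only finitely many shapes occur, $(\tria_J)_{J\ge1}$ is \emph{admissible}, and
\begin{equation}\label{eq:count}
 h_{\min}\eqsim\vartheta^J,\qquad\#\tria_J\eqsim n^{dJ}\lesssim h_{\min}^{-d}.
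\end{equation}

\subsection{Approximate eigenvectors}
For a cell $K$ with root $a_K$, and $u\in\Ss_{\tria_J}$, let $g_K$ be the maximum of $|u_\nu|$ over the nodes on $\partial K$. The next lemma says that one generation essentially multiplies the value at the root by $\beta(z)$.

\begin{lemma}\label{lem:step}
Let $Z\subset\mathbb C\setminus\Lambda$ be compact. There are $c_0,\tau>0$, independent of $n$, $p$ and $J$, with the following property. Let $z\in Z$, let $K$ be a cell of generation $<dJ$ with root $a$, and let $(\bM-z\bD)u$ vanish at all nodes in the interior of $K$. Then, with $\eta:=p^{(d-1)/2}e^{-\tau p}$ and sums over the children $K'$ of $K$,
\begin{align}
 \Big(\frac1n\sum_{K'}|u_{a_{K'}}-\beta(z)u_a|^2\Big)^{1/2}&\le c_0\,p^{-1/2}(|u_a|+\eta g_K),\label{eq:step1}\\
 \Big(\frac1n\sum_{K'}g_{K'}^2\Big)^{1/2}&\le c_0\,(|u_a|+\eta g_K).\label{eq:step2}
\end{align}
\end{lemma}

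\begin{proof}
In this proof, hidden constants depend only on $Z$ and the reference element. Shape regularity is not used. Write $b(w,v):=v^*(\bM-z\bD)w=\sum_Tb_T(w,v)$, where $b_T$ is given by the element matrix $|T|(\hat\bM-z\hat\bD)$.

\emph{A comparison function.} The simplices of the pattern in $W$ belong to $\tria_J$. On each of them set $U:=u_a\hat U(z)$, with $a$ as the distinguished vertex. By the symmetry of $\hat U$, this is consistent on common faces. Set $U_\nu:=u_\nu$ on $\partial K$, which meets $W$ only in $a$, and $U_\nu:=0$ at the remaining nodes of $K$. Then $y:=u-U$ vanishes on $\partial K$, and we extend it by zero.

\emph{A weight.} We use an exponential weight in the manner of Combes and Thomas \cite{CoT73}. On $Q$, let $\rho:=\min\{p,\dist_\infty(\cdot,L)\}$, with the distance taken in grid coordinates. Extend $\rho$ to $W\setminus\{a\}$ as a constant along the rays from $a$. Since $n\ge p$, we have $\rho=p$ on $\partial(Q\cup W)\setminus\{a\}$. Set $\rho:=p$ on the rest of $K$. On each simplex of the pattern, with $a$ removed, $\rho$ varies by at most $1$. The same is therefore true on each $T\in\tria_J$ in $K$.

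Let $\psi:=\diag(e^{-\tau\rho(\nu)})$. Because $y_a=0$,
\begin{align*}
 |b(y,\psi^2y)-b(\psi y,\psi y)|
 &=\Big|\sum_{T\subset K}|T|\sum_{\nu,\mu\in N_T}\hat\bM_{\nu\mu}\Big(\frac{\psi_\nu}{\psi_\mu}-1\Big)\overline{\psi_\nu y_\nu}\,\psi_\mu y_\mu\Big|\\
 &\lesssim(e^\tau-1)\nw{\psi y}_0^2.
\end{align*}
Fix $\tau>0$ so small that this term can be absorbed in \eqref{eq:coer}. Since $b(u,\psi^2y)=0$, we find
\begin{equation}\label{eq:energy}
 \nw{\psi y}_0^2\lesssim|b(y,\psi^2y)|=|b(U,\psi^2y)|.
\end{equation}

\emph{The residual.} For $T\subset W$ we have $b_T(U,\psi^2y)=0$, by \eqref{eq:U} and $y_a=0$.

For $T\subset Q$ we have $|U_\nu|\lesssim|u_a|$ on $N_T$, and $U=0$ on $T$ unless $T$ lies in a box adjacent to $\Sigma$. For $r=0,\dots,p$, at most $3n(2r+2)^{d-2}$ of those boxes have $\min\rho=r$. Hence
\[
 \sum_{T\subset Q}|T|\max_{N_T}\psi_\nu^2\,\max_{N_T}|U_\nu|^2
 \lesssim n\vartheta|K||u_a|^2\sum_{r\ge0}(r+1)^{d-2}e^{-2\tau r}\lesssim\sigma|K||u_a|^2.
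\]

On all other $T\subset K$ we have $|U_\nu|\lesssim g_K$ and $\psi_\nu=e^{-\tau p}$. The corresponding sum is $\lesssim|K|e^{-2\tau p}g_K^2\eqsim\sigma|K|\eta^2g_K^2$. By the Cauchy--Schwarz inequality, \eqref{eq:energy} now gives
\begin{equation}\label{eq:weighted}
 \sum_\nu m_\nu\psi_\nu^2|y_\nu|^2\lesssim n\vartheta|K|\,(|u_a|+\eta g_K)^2.
\end{equation}

\emph{The children.} Their roots are distinct vertices of simplices in $W$. At each root $\nu$ we thus have $m_\nu\gtrsim p\vartheta|K|$, $\psi_\nu=1$ and $U_\nu=\beta(z)u_a$. So \eqref{eq:weighted} implies \eqref{eq:step1}.

At any node $\nu$ on the boundary of a child $K'$ we have $m_\nu\gtrsim|K'|=\vartheta|K|$, by \eqref{eq:facet} if $K'$ is subdivided. Moreover $\psi_\nu\ge e^{-\tau}$, $|U_\nu|\lesssim|u_a|$, and $\nu$ lies in at most two children. So \eqref{eq:weighted} implies \eqref{eq:step2}.
\end{proof}

\begin{theorem}\label{thm:eig}
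Let $d\ge2$, $\varepsilon\in(0,s)$, and let $Z\subset\mathbb C\setminus(\Lambda\cup\cE)$ be compact. Then $p$ and $n$ can be chosen such that for all $J\ge1$ and $z\in Z$ there is $u\in\Ss_{\tria_J}$ with
\[
 \|(\bC-z)u\|_s\lesssim1,\qquad\|u\|_s\gtrsim h_{\min}^{-(s-\varepsilon)}.
\]
\end{theorem}

\begin{proof}
Let $\beta_0:=\min_Z|\beta|>0$. First choose $p$ so large that
\[
 \eta\le1,\qquad 2c_0\max\{p^{-1/2},\eta\}\le\beta_0/2.
\]
This fixes $\sigma$. Then choose $n\ge p$ so large that $\vartheta^\varepsilon\le(\sqrt\sigma\beta_0/2)^d$.

Let $u$ equal $1$ at the root of $K_0$, and $0$ at all other nodes that are not interior to $K_0$. Determine its remaining coefficients by requiring that $r:=(\bC-z)u$ vanishes at the nodes interior to $K_0$. By \eqref{eq:coer}, this is possible and $\nw{u}_0\eqsim1$. Every node with $r_\nu\ne0$ lies in a simplex of $\tria_0\setminus\{K_0\}$, so that $h_\nu\gtrsim1$ there. Thus
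\[
 \|r\|_s\lesssim\nw{r}_s\lesssim\nw{r}_0\lesssim1.
\]

Let $x_k$ and $g_k$ be the root mean squares of $|u_{a_K}|$ and $g_K$ over the $n^k$ cells of generation $k$. Then $x_0=g_0=1$, and Lemma~\ref{lem:step} with the triangle inequality gives
\[
 x_{k+1}\ge\beta_0x_k-c_0p^{-1/2}(x_k+\eta g_k),\qquad g_{k+1}\le c_0(x_k+\eta g_k).
\]
If $\eta g_k\le x_k$, it follows that $x_{k+1}\ge\frac12\beta_0x_k\ge2c_0\eta x_k\ge\eta g_{k+1}$. By induction, $x_{dJ}\ge(\beta_0/2)^{dJ}$.

The cells of generation $dJ$ belong to $\tria_J$. They have size $\eqsim\vartheta^J$ and total volume $\sigma^{dJ}|K_0|$. Hence
\[
 \nw{u}_s\gtrsim\vartheta^{-sJ}(\sqrt\sigma\beta_0/2)^{dJ}\ge\vartheta^{-(s-\varepsilon)J}.
\]
Finally, $(1-z)u=r+(\Id-\bC)u$ and $1\notin Z$. So \eqref{eq:basic} shows that $\nw{u}_s\lesssim1+\|u\|_s\lesssim\|u\|_s$, and \eqref{eq:count} completes the proof.
\end{proof}

\subsection{The classification}

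\begin{theorem}\label{thm:class}
Let $f$ be meromorphic on $\mathbb C$ with $0<f<\infty$ on $\Lambda$, and let $\bR:=f(\bC)\bD^{-1}$.
\begin{enumerate}
\item[(a)] If $f$ has neither zeros nor poles, then $\bR$ is unconditional.
\item[(b)] Let $d\ge2$, $\varepsilon\in(0,s)$, and let $Z\subset\mathbb C\setminus(\Lambda\cup\cE)$ be compact. There is an admissible family, independent of $f$ and with $\#\tria$ unbounded, on which
\begin{equation}\label{eq:growth}
 \kappa(\bR)\gtrsim h_{\min}^{-2(s-\varepsilon)}\gtrsim(\#\tria)^{2(s-\varepsilon)/d}
\end{equation}
whenever $f$ has a zero or a pole in $Z$. The hidden constant depends on $f$.
\end{enumerate}
In particular, for $d\ge2$ and $\ell=1$, the matrix $\bR$ is unconditional if and only if $f$ has neither zeros nor poles. For rational $f$, this means that $f$ is constant.
\end{theorem}

\begin{proof}
Here $\bR$ is symmetric, so $\bF=f(\bC)$ in \eqref{eq:kappa}. Since $\|\bC\|_s\lesssim1$, power series show that $\|\varphi(\bC)\|_s\lesssim1$ for every entire $\varphi$. Taking $\varphi=f^{\pm1}$ proves (a).

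For (b), take the family from Theorem~\ref{thm:eig}, a zero or pole $z\in Z$ of $f$, and the corresponding $u$. For one of the signs, $f^{\pm1}=\varphi_1/\varphi_2$, where $\varphi_1$ and $\varphi_2$ are entire without common zeros and $\varphi_1(z)=0$. The functions $\zeta\mapsto(\varphi_i(\zeta)-\varphi_i(z))/(\zeta-z)$ are entire, whence
\[
 \|\varphi_i(\bC)u-\varphi_i(z)u\|_s\lesssim\|(\bC-z)u\|_s\lesssim1\qquad(i=1,2).
\]
So for large $J$, the function $v:=\varphi_2(\bC)u$ satisfies $\|v\|_s\gtrsim h_{\min}^{-(s-\varepsilon)}$, whereas $\|\bF^{\pm1}v\|_s=\|\varphi_1(\bC)u\|_s\lesssim1$. Thus $\|\bF^{\mp1}\|_s\gtrsim h_{\min}^{-(s-\varepsilon)}$. From $\bF\bm1=f(1)\bm1$ we get $\|\bF^{\pm1}\|_s\gtrsim1$. Now apply \eqref{eq:kappa} and \eqref{eq:count}.

The last statement follows from Lemma~\ref{lem:E}.
\end{proof}

\begin{corollary}\label{cor:fail}
Let $d\ge2$ and $\varepsilon\in(0,s)$. There is an admissible family with $\#\tria$ unbounded on which $\bR^{(k)}$ satisfies \eqref{eq:growth} for each sufficiently large $k$. If $\ell=1$, or $(d,\ell)=(2,3)$ with the nodal basis, then this holds for each $k\ge2$.
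\end{corollary}

\begin{proof}
For $k\ge2$, the polynomial $f_k$ is positive on $\Lambda$ and vanishes at $(1-e^{2\pi\mathrm i/k})/\omega$. These points tend to $0\notin\Lambda\cup\cE$, so we may take for $Z$ a small disc around $0$. They all lie on the circle $|1-\omega z|=1$, which misses $\Lambda$. This circle also misses $\cE$ for $\ell=1$ by Lemma~\ref{lem:E}, and for the cubics by Lemma~\ref{lem:cubic} below. In those cases we take $Z$ to be the circle.
\end{proof}

\begin{remark}
For polynomial $f$, the exponent of $h_{\min}$ in \eqref{eq:growth} is sharp up to $\varepsilon$. Indeed, $\|\bF\|_s\lesssim1$, and $\|\bF^{-1}\|_s\lesssim h_{\min}^{-s}$ by the inverse inequality.
\end{remark}

\begin{remark}
For $d\ge2$ and $\ell=1$, the matrix $(\theta\bM+(1-\theta)\bD)^{-1}$ is not unconditional for any $\theta\in(0,1]$, however small. On the other hand, $f=e^\pi$ with $\pi$ a real polynomial is covered by (a), and it can approximate $1/z$ on $\Lambda$ to any accuracy. For non-constant $\pi$ this gives a matrix that in general is dense.
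\end{remark}

\section{Constructing a practical $\bR$}\label{sec:pos}
In this section $d\ge1$ is arbitrary. Since $\beta(0)\ne0$, we have $\hat\bM\ne\hat\bD$, and so $\lambda_-<\lambda_+$. Let
\[
 \gamma_*:=\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.
\]
Thresholds of this form are familiar from the analysis of the $L_2$-orthogonal projector \cite{BY14,DST21}.

\subsection{Richardson iteration under a grading condition}
In the next theorem, only the simplices that are not lumped are subject to a grading condition.

\begin{theorem}\label{thm:rich}
Let $\gamma\ge1$ with $\gamma^s<\gamma_*$. For each $\tria$ in an admissible family, let $\cL\subseteq\tria$ and numbers $\tilde h_\nu\eqsim h_\nu$ be given such that
\begin{equation}\label{eq:grading}
 \tilde h_\nu\le\gamma\tilde h_\mu\qquad(\nu,\mu\in N_T,\ T\in\tria\setminus\cL).
\end{equation}
Then $\bC_\cL$, $f_k(\bC_\cL)$ and their inverses are bounded in $\|\cdot\|_s$, uniformly in $\tria$ and $k\ge1$. Moreover, for some $c$ and $q<1$ independent of $\tria$ and $k$,
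\[
 \kappa(\bR^{(k)}_\cL)\le(1+cq^k)\,\kappa(\bM_\cL^{-1})\lesssim1.
\]
\end{theorem}

\begin{proof}
By enlarging $\gamma$, we may assume that $t:=\gamma^s\in(1,\gamma_*)$. Since $\frac12(\gamma_*+\gamma_*^{-1})=\varrho^{-1}$, the number $q:=\frac\varrho2(t+t^{-1})$ lies in $(\varrho,1)$.

Let $\bE:=\Id-\omega\bC_\cL$, and group the nodes into the sets $\{\nu:t^i\le\tilde h_\nu^{-s}<t^{i+1}\}$, $i\in\mathbb Z$. By \eqref{eq:grading}, $\bE$ is block tridiagonal. So with $\mathsf T_j$ the Chebyshev polynomial of degree $j$, the matrix $\mathsf T_j(\bE/\varrho)$ has block bandwidth $j$. Its norm $\nw{\cdot}_0$, and therefore that of each of its block diagonals, is at most $1$. Hence
\[
 \nw{\mathsf T_j(\bE/\varrho)}_s\lesssim\sum_{|i|\le j}t^i\lesssim t^j.
\]
Following Carne \cite{Car85}, we use $x^k=2^{-k}\sum_{j=0}^k\binom kj\mathsf T_{|k-2j|}(x)$ to conclude that
\begin{equation}\label{eq:Ek}
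 \nw{\bE^k}_s\lesssim q^k\qquad\text{uniformly in }k\ge0.
\end{equation}
From $\bE-(1-\omega)\Id=\omega(\Id-\bC_\cL)$ we get
\[
 \bE^k=(1-\omega)^k\Id+\omega\sum_{j=0}^{k-1}(1-\omega)^{k-1-j}\bE^j(\Id-\bC_\cL).
\]
As $|1-\omega|\le\varrho<q$, the bounds \eqref{eq:basic} and \eqref{eq:Ek} give $\|\bE^k\|_s\lesssim q^k$. The first claim follows from
\[
 \bC_\cL^{-1}=\omega\sum_{j\ge0}\bE^j,\qquad
 f_k(\bC_\cL)=(\Id-\bE^k)\bC_\cL^{-1},\qquad
 f_k(\bC_\cL)^{-1}=\bC_\cL\sum_{j\ge0}\bE^{kj}.
\]
By \eqref{eq:kappa}, both condition numbers are uniformly bounded. The middle identity shows that the Rayleigh quotients from the proof of Lemma~\ref{lem:basic}, for $\bR^{(k)}_\cL$ and for $\bM_\cL^{-1}$, differ by a factor $1+O(q^k)$. This proves the last claim for large $k$, and for the remaining $k$ after enlarging $c$.
\end{proof}

\begin{corollary}\label{cor:bisec}
Let $d\ge2$, and consider the conforming partitions generated by newest vertex bisection, or its generalization by Maubach and Traxler, from an initial partition that satisfies the matching neighbour condition. If $2^s<\gamma_*$, then $\kappa(\bR^{(k)})\lesssim1$ uniformly in $\tria$ and $k$. This covers all $s\in(0,1]$ for $\ell=1$ with $d\le6$, and for $(d,\ell)=(2,3)$ with the nodal basis.
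\end{corollary}

\begin{proof}
By \cite[Thm.~1.2]{DST23}, which for $d=2$ goes back to \cite{GHS16}, there are $\tilde h_T\eqsim h_T$ with $\tilde h_T\le2\tilde h_{T'}$ whenever $T\cap T'\ne\emptyset$. Then $\tilde h_\nu:=\min_{T\ni\nu}\tilde h_T$ satisfies \eqref{eq:grading} with $\gamma=2$ and $\cL=\emptyset$. The condition $\gamma_*>2$ is equivalent to $\lambda_+<9\lambda_-$. For $\ell=1$ it reads $d+2<9$, and for the cubics see Lemma~\ref{lem:cubic}.
\end{proof}

On general partitions, \eqref{eq:grading} can be enforced by lumping the simplices that violate it.

\begin{corollary}\label{cor:select}
Fix $\gamma\ge1$ with $\gamma^s<\gamma_*$. Put $\tilde h_\nu:=\min_{T\ni\nu}h_T$ and
\[
 \cL:=\{T\in\tria:\max_{\nu\in N_T}\tilde h_\nu>\gamma\min_{\nu\in N_T}\tilde h_\nu\}.
\]
Then $\bR^{(k)}_\cL$ is unconditional, with a bound independent of $k$. It equals $\bR^{(k)}$ if $h_T\le\gamma h_{T'}$ for all intersecting $T,T'\in\tria$.
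\end{corollary}

\begin{remark}
The restriction $d\ge2$ in Theorem~\ref{thm:class}(b) cannot be dropped. For $d=\ell=1$ and $\cL=\emptyset$, the absolute row sums of $\bE$ equal $\frac12$. As $\bD\bE^k$ is symmetric, we get $|(\bE^k)_{\nu\mu}|(m_\nu/m_\mu)^\theta\le2^{-k}$ for $\theta\in[0,1]$. For $s\le\frac12$, the choice $\theta=\frac12-s$ gives $\nw{\bE^k}_s\le(2k+1)2^{-k}$, which implies \eqref{eq:Ek} for any $q\in(\frac12,1)$. So in this case every $\bR^{(k)}$ is unconditional.
\end{remark}

\subsection{Unconditional approximations of arbitrary accuracy}
The matrices of Corollary~\ref{cor:select} converge to $\bM_\cL^{-1}$. To approximate $\bM^{-1}$ itself, we lump two well separated sets of simplices, and let the two errors cancel. The three-factor form below is borrowed from the decomposition of lattice evolution operators in \cite{HHKL18}.

Let $\gamma_\tria$ be the maximum of $2$ and of the ratios $h_T/h_{T'}$ for intersecting $T,T'\in\tria$. Define the \emph{level} of $T$ as $\lfloor\log_{\gamma_\tria}h_T\rfloor$, so that the levels of intersecting simplices differ by at most $1$. Given $k\ge1$, let $\cL_0$ and $\cL_1$ consist of the simplices whose levels are congruent to $0$ and to $k+1$, respectively, modulo $2k+2$. Set
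\[
 \widetilde\bR^{(k)}:=\bR^{(k)}_{\cL_0}\,\bM_{\cL_0\cup\cL_1}\,\bR^{(k)}_{\cL_1}.
\]

\begin{theorem}\label{thm:three}
For each $k\ge1$, the matrix $\widetilde\bR^{(k)}$ is unconditional. Moreover, on every conforming partition,
\[
 \|\Id-\widetilde\bR^{(k)}\bM\|_0\le c\varrho^k,
\]
where $c$ depends only on $\lambda_\pm$.
\end{theorem}

\begin{proof}
Write $\bC_0$, $\bC_1$ and $\bC_{01}$ for $\bC_\cL$ with $\cL=\cL_0$, $\cL_1$ and $\cL_0\cup\cL_1$.

For any of these three sets $\cL$, call two nodes equivalent if they coincide or are connected by a chain of successively intersecting simplices outside $\cL$. Such a chain cannot pass a lumped level. So within an equivalence class, $h_\nu$ varies by a factor $\lesssim\gamma_\tria^{2k+2}$, which is bounded on an admissible family. Taking $\tilde h_\nu$ constant on each class, we may apply Theorem~\ref{thm:rich} with $\gamma=1$. Thus all three factors of
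\[
 (\widetilde\bR^{(k)})^\top\bD=f_k(\bC_1)\,\bC_{01}\,f_k(\bC_0)
\]
are uniformly boundedly invertible in $\|\cdot\|_s$, and \eqref{eq:kappa} gives the first claim.

For the second claim, all $O$-terms refer to $\nw{\cdot}_0$, which is equivalent to $\|\cdot\|_0$ with constants depending only on $\lambda_\pm$. Put $\bm\Delta_i:=\bC_i-\bC$. Since $\cL_0\cap\cL_1=\emptyset$, we have $\bC_{01}=\bC+\bm\Delta_0+\bm\Delta_1$, and so
\[
 \bC_1\bC_{01}^{-1}\bC_0=(\bC_{01}-\bm\Delta_0)\bC_{01}^{-1}(\bC_{01}-\bm\Delta_1)=\bC+\bm\Delta_0\bC_{01}^{-1}\bm\Delta_1.
\]
The polynomial $f_k$ has degree $k-1$. A non-zero entry of $\bm\Delta_0f_k(\bC_{01})\bm\Delta_1$ would therefore give a chain of at most $k+1$ successively intersecting simplices from $\cL_0$ to $\cL_1$. The levels at its ends would differ by at most $k$, which is impossible. So this product vanishes, and \eqref{eq:L2conv} shows that $\bC=\bC_1\bC_{01}^{-1}\bC_0+O(\varrho^k)$. Using \eqref{eq:L2conv} twice more,
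\[
 \widetilde\bR^{(k)}\bM=f_k(\bC_0)\bC_{01}f_k(\bC_1)\bC=\bC_0^{-1}\bC_{01}\bC_1^{-1}\bC+O(\varrho^k)=\Id+O(\varrho^k).\qedhere
\]
\end{proof}

\begin{remark}
The bound for $\kappa(\widetilde\bR^{(k)})$ depends on $k$. For $d\ge2$, no sequence converging to $\bM^{-1}$ can avoid this on all admissible families, as follows from Theorem~\ref{thm:class}(b) with $f(z)=1/z$.
\end{remark}

\subsubsection{Implementation}
The sets $\cL$, $\cL_0$ and $\cL_1$ are determined by the element volumes and the connectivity. Besides diagonal scalings, an application of $\widetilde\bR^{(k)}$ or its transpose takes $2k-1$ multiplications with matrices that are at least as sparse as $\bM$. The sparsity pattern of $\widetilde\bR^{(k)}$ is contained in that of a generic polynomial of degree $2k-1$ in $\bC$, whatever the shape regularity constant.

\section{Manifold case}
Let $\Gamma$ be the boundary of a Lipschitz polytope in $\R^{d+1}$, partitioned into flat $d$-simplices. The element matrices are again $|T|\hat\bM$ and $|T|\hat\bD$, the local estimates used for Lemma~\ref{lem:basic} remain valid, and the construction of Sect.~\ref{sec:mesh} takes place within a single simplex. So the preceding results hold on $\Gamma$ with the same proofs. The exception is Corollary~\ref{cor:bisec}, which relies on a theorem stated for domains. In particular, for $d=2$ and $s=\frac12$, the results apply to the single layer operator and the stabilized hypersingular operator.

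The experiments in \cite{SvV21} concern these operators on $\Gamma=\partial[0,1]^3$, with linears and cubics. There the grading condition can be checked directly. Start with two triangles per face, and let the diagonals be the refinement edges. Then newest vertex bisection produces only right isosceles triangles. At most eight of them surround a vertex, and the areas of two that share an edge differ by at most a factor $2$. Thus $h_T\le4h_{T'}$ for intersecting $T,T'$. Since $4^{1/2}<\gamma_*$ for both elements, Theorem~\ref{thm:rich} shows that $\kappa(\bR^{(k)})$ is bounded uniformly in $\tria$ and $k$ on these partitions.

\section{Cubic elements on triangles}
It remains to verify two facts about a $10\times10$ matrix.

\begin{lemma}\label{lem:cubic}
For $(d,\ell)=(2,3)$ and the nodal basis, $112\lambda_-=27$ and $240<112\lambda_+<241$, so that $\lambda_+<9\lambda_-$. Moreover, $\cE\subset\{z:|1-\omega z|<1\}$.
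\end{lemma}

\begin{proof}
The entries of $\hat\bD$ are $\frac1{30}$, $\frac3{40}$ and $\frac9{20}$ at the vertices, the edge nodes and the centroid. We decompose $112\,\hat\bD^{-1}\hat\bM$ according to the symmetry group of the triangle. On the alternating vector it has the eigenvalue $54$. On the symmetric vectors, described by their values at the three types of nodes, it acts as $\bm X_1$ below.

The remaining six dimensions carry two copies of $\bm X_2$. One copy consists of the vectors with vertex values $(2x,-x,-x)$, the first of these at $a$; value $y_1$ at the two edge nodes next to $a$; value $y_2$ at the other two edge nodes on the edges through $a$; value $-y_1-y_2$ at the remaining two edge nodes; and value $0$ at the centroid. In these coordinates,
\[
 \bm X_1=\begin{pmatrix}49&45&18\\10&66&36\\4&36&72\end{pmatrix},\qquad
 \bm X_2=\begin{pmatrix}65/2&-9/2&-27/2\\2&222&-30\\-10&-102&78\end{pmatrix},
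\]
with characteristic polynomials
\[
 \chi_1(t)=(t-27)(t-48)(t-112),\qquad\chi_2(t)=t^3-\tfrac{665}2t^2+23880t-435456.
\]
The signs of $\chi_2$ at $27$, $48$, $240$, $241$ are $-,+,-,+$, which proves the first claim.

The vector $\hat U(z)$ is a non-zero multiple of $(\hat\bD^{-1}\hat\bM-z)^{-1}e_a$, where the unit vector $e_a$ has vertex values $\frac13(1,1,1)+\frac13(2,-1,-1)$. So with $t=112z$, we have $\beta(z)=0$ exactly when the $(1,1)$-entries of $(t-\bm X_1)^{-1}$ and $(t-\bm X_2)^{-1}$ agree, that is, when
\[
 (t^2-138t+3456)\chi_2(t)=(t^2-300t+14256)\chi_1(t).
\]
This simplifies to
\[
 11t^4-4554t^3+559872t^2-26099712t+376233984=0.
\]
The left-hand side changes sign on $(26,27)$ and on $(241,242)$. By Vieta's formulas, the other two roots have their sum in $(145,147)$ and their product in $(0,5500)$. Whether these two are real or complex conjugate, all four roots satisfy $|t|^2<267\operatorname{Re}t$. Since $224/\omega>267$, this implies $|1-\omega z|<1$.
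\end{proof}

\section{Conclusion}
For linear elements in dimension $d\ge2$, the robustness of the lumped mass matrix is lost under every fixed correction of the form $f(\bD^{-1}\bM)$ with $f$ rational, non-constant and positive on $\Lambda$. Locality, accuracy in $L_2$ and the correct treatment of constants do not suffice for a uniform preconditioner. The suspicion of \cite{SvV21} about Richardson iteration is thus false for general shape regular partitions. For the linear and cubic triangular elements considered there, it is true on the bisection meshes treated above.

Partial lumping removes the grading condition at linear cost. One obtains either a bound that is independent of the number of steps, or, with a bound depending on that number, geometric convergence to the inverse mass matrix. For $\ell>1$, we have not determined whether zeros or poles in the finite set $\cE$ are harmless.

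\end{document}
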